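\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\cP{\mathcal P}\def\cF{\mathcal F}\def\cL{\mathcal L}
\def\cD{\mathcal D}\def\cO{\mathcal O}\def\cM{\mathcal M}
\def\E{\mathbb E}\def\one{\mathbf 1}
\def\Ent{\operatorname{Ent}}\def\KL{\operatorname{KL}}

\title{The cavity method for matchings at zero temperature\\ on locally tree-like graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random matchings of any prescribed size, maximum and perfect matchings included, on locally tree-like graphs with $N$ vertices and bounded mean degree. The graphs need not be random, regular, expanding or bipartite. The main result is a proof of the replica symmetric cavity assumption in the following form. Around all but $o(N)$ vertices, the matching is asymptotically a Markov field on every bounded subtree whose edges have non-vanishing probability. At almost all vertices of non-vanishing Bethe entropy, its marginals are found by maximizing the Bethe entropy over Edmonds' matching polytope. Both statements survive conditioning on any event of probability $e^{-o(N)}$.

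The proof uses an estimate valid for all graphs of girth at least $g$: at every point of the matching polytope, the Bethe entropy is within $O(\log g/g)$ per vertex of the true maximal entropy. We also show that a slightly regularized decimation procedure gives every matching at least $e^{-o(N)}$ times its correct probability. Edmonds' constraints cannot be dropped: the algorithm of Zdeborov\'a and M\'ezard returns a wrong ground state entropy on some cubic graphs of arbitrarily large girth.
\end{abstract}

\section{Introduction}

A matching is a set of disjoint edges of a graph, or in physical language an arrangement of dimers. Zdeborov\'a and M\'ezard \cite{ZM} used the cavity method to count the matchings of each size in sparse graphs, down to zero temperature, where only maximum matchings remain. Their computation depends on one hypothesis, the replica symmetric (RS) cavity assumption, which says that the branches surrounding a small tree act on it independently. They proposed the resulting counting and sampling algorithms for any graph of diverging girth, and asked for proofs.

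At each fixed positive temperature the cavity equations are known to be asymptotically exact \cite{HL,BN,BLS,Salez}. The proofs use decay of correlations, which is lost at zero temperature. A forest has at most one perfect matching, so inside a tree-like ball a perfect matching is determined by its boundary condition, however large the ball. Moreover, changing two edges of a graph can change its ground state entropy by an amount of order $N$ \cite{ACFK}. The maximum matchings of a finite graph therefore need not resemble the low temperature limit of the model on the infinite tree.

Our main result, Theorem \ref{thm:cavity}, is that the cavity assumption holds nevertheless. It applies to every locally tree-like sequence of graphs of bounded mean degree, to every size of matching, and to arbitrary edge weights. Around almost every vertex, the law of the matching factorizes on bounded subtrees whose edges have non-vanishing probability. The marginals are not local functions of the graph in general. They are given by a concave program, at almost all vertices where the Bethe entropy does not vanish. An example shows that both non-vanishing conditions are needed. As one consequence, the uniform perfect matching of a bridgeless cubic graph of diverging girth converges locally to the Markov field predicted by the cavity method. As far as we know, this is new even for regular bipartite graphs of large girth.

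The concave program maximizes the Bethe entropy over the true matching polytope, with its odd set constraints. Theorem \ref{thm:entropy} shows that this gives the entropy of matchings of every size with an error $O(N\log g/g)$ on graphs of girth at least $g$, whatever the degrees. This rate is optimal up to the logarithm. Theorem \ref{thm:sampling} gives a one-sided guarantee for the corresponding decimation procedure. Belief propagation ignores the odd set constraints, and we show that for this reason the algorithm of \cite{ZM} can fail at zero temperature.

The closest earlier results concern the entropy of bipartite graphs. There the Bethe approximation is a lower bound, by work of Schrijver and Gurvits \cite{Sch98,Gur}, extended in \cite{Lel}. It is asymptotically exact for regular bipartite graphs of large girth \cite{ACFK}. Dong and Jain \cite{DJ} proved that for weighted perfect matchings of a bipartite graph of girth at least $g$ its error is at most $(N/g)\log2$. For general graphs, the bounds of \cite{OAI} hold on the whole perfect matching polytope and have an error of order $N$. Concerning the measure itself, Kahn and Kayll \cite{KK} proved approximate independence when the marginals lie in $1-\varepsilon$ times the matching polytope, which excludes maximum matchings. M\'esz\'aros \cite{Mes} studied uniform maximum matchings of finite trees. Bethe factorizations for models with positive weights on random graphs are obtained in \cite{CP}.

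We borrow several ideas. The maximum principle of section \ref{sec:entropy}, which compares a covariance trace with the dimension of a face, is due to \cite{OAI}. That paper also bounds ranks by laminar families, following Abdi, Cornu\'ejols, Dadush and Dalirrooyfard. We add a dimension bound that uses the girth, and the penalty functions needed to apply it. Revealing a random set of variables is a standard device \cite{Mon,CP}. Lemma \ref{lem:tree} is close in spirit to the girth estimate of \cite{DJ}. The regularization we use is that of fractional belief propagation \cite{WH}, and sequential sampling from an upper bound appears in \cite{Hub}.

Section \ref{sec:back} fixes the notation and recalls the facts we need. Section \ref{sec:general} states and proves the results for general graphs. Section \ref{sec:app} applies them to regular and Erd\H os--R\'enyi graphs. Section \ref{sec:obstr} gives the counterexamples, and the conclusion lists what remains open.

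\section{Background and notations}\label{sec:back}

Let $G=(V,E)$ be a finite simple graph with $N$ vertices. We write $\partial v$ for the set of edges at $v$, $E[U]$ for the edges inside $U\subset V$, and $\delta(U)$ for the edges with exactly one end in $U$. A matching $M$ is described by the variables $s_e=\one(e\in M)$. The \emph{state} $\sigma_v$ of a vertex is the edge of $M$ that covers it, or $*$ if there is none.

Throughout, $g\ge4$ is an integer and $X\subset E$ is a set of edges such that $G-X$ has no cycle of length less than $g$. A sequence of graphs with $N\to\infty$ is \emph{locally tree-like} if $|E|=O(N)$ and one can choose $g\to\infty$ and $|X|=o(N)$.

We write $h$ for the entropy of a probability vector and put $h_2(t)=h(t,1-t)$. The symbols $\Ent$, $I$ and $\KL$ denote the entropy of a random variable, mutual information and relative entropy.

\subsection{Rigorous results on matchings}

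Let $\cP\subset\mathbb R^E$ be the convex hull of the vectors $\one_M$. It is the set of possible edge marginals of a random matching. A family of sets is \emph{laminar} if any two members are nested or disjoint.

\begin{theorem}[Edmonds \cite{Edm}, Cunningham and Marsh \cite{CM}]\label{thm:edmonds}
The polytope $\cP$ is defined by $x\ge0$, $x(\partial v)\le1$ for $v\in V$, and $x(E[U])\le(|U|-1)/2$ for odd $|U|\ge3$. For every $w\in\mathbb Z_{\ge0}^E$, the linear program $\max_{\cP}w\cdot x$ has an optimal dual solution in which the odd sets with non-zero multiplier form a laminar family.
\end{theorem}

\begin{theorem}[Heilmann and Lieb \cite{HL}]\label{thm:HL}
For $\theta\in\mathbb R^E$ let $Z_k=\sum_{|M|=k}e^{\theta\cdot\one_M}$. The polynomial $\sum_kZ_kz^k$ has only real zeros. In particular $k\mapsto\log Z_k$ is concave between $0$ and the size of a maximum matching.
\end{theorem}

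Put $\cP_k=\{x\in\cP:x(E)=k\}$. This is the convex hull of the matchings of size $k$. Indeed, if $M$ and $M'$ are adjacent vertices of $\cP$, then $M\triangle M'$ is a single path or cycle, since otherwise exchanging one component would give a second representation of their midpoint. Their sizes thus differ by at most one, and cutting $\cP$ at an integer level creates no new vertex.

For $x\in\cP$, let $H(x)$ be the largest entropy of a random matching with marginals $x$. This function is concave and upper semicontinuous on a polytope, hence continuous \cite[Theorem 10.2]{Roc}. Let $\cF(x)$ be the smallest face of $\cP$ containing $x$, and $d(x)$ its dimension. The law attaining $H(x)$ is an exponential family on the matchings of $\cF(x)$. On the relative interior of this face $H$ is smooth, and its Hessian is minus the inverse of the covariance of that law \cite{WJ}.

\subsection{The Bethe entropy}

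The marginals $x$ determine the law $p_v=p_v(x)$ of $\sigma_v$. It gives mass $x_e$ to $e\in\partial v$ and mass $q_v=1-x(\partial v)$ to $*$. The law of $s_e$ is $p_e=(x_e,1-x_e)$. The Bethe entropy is
\begin{equation}
S(x)=\sum_vh(p_v)-\sum_eh(p_e)=\sum_vS_v,\qquad S_v=h(p_v)-\frac12\sum_{e\in\partial v}h(p_e).
\end{equation}
The solutions of the cavity equations of \cite{ZM} correspond to stationary points of $S$ plus a linear term, under the vertex constraints alone \cite{YFW}.

The concavity in the next lemma is due to Vontobel \cite{Von}. We include the proof because we need the cases of equality.

\begin{lemma}\label{lem:vertex}
(i) $S_v$ is a concave, non-negative function of $p_v$. It vanishes exactly when $p_v$ is a point mass or is carried by two edges. If the support of $p_v'$ is contained in that of $p_v$, then
\begin{equation}\label{eq:shearer}
\sum_{e\in\partial v}\KL(p'_e\|p_e)\le2\KL(p'_v\|p_v).
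\end{equation}
(ii) Let $\sigma_v$ have law $p$, let $P$ be its conditional law given a random variable $\cO$, and put $J=S_v(p)-\E S_v(P)$. For all $\Delta$ and $\varepsilon>0$ there is $\delta>0$ such that, if $\deg v\le\Delta$ and $J\le\delta$, then
\[
S_v(p)\ge\varepsilon\ \Longrightarrow\ \E\|P-p\|_1\le\varepsilon,
\qquad
p(f)\ge\varepsilon\ \Longrightarrow\ I(\sigma_v;\cO\mid s_f)\le\varepsilon\quad(f\in\partial v).
\]
\end{lemma}

\begin{proof}
Write $S_v=\frac12\chi(p)+\frac12h_2(q_v)$, where $\chi(p)=\sum_i[-p_i\log p_i+(1-p_i)\log(1-p_i)]$ and $i$ runs over all states, including $*$. If $p$ has at most two atoms then $\chi(p)=0$. Otherwise let $\xi\ne0$ be carried by the support of $p$, with $\sum_i\xi_i=0$. The second derivative of $-\chi$ along $\xi$ is
\[
\sum_i\xi_i^2/c(p_i),\qquad c(t)=t(1-t)/(1-2t).
\]
If all $p_i\le1/2$ this is positive, because at most one coefficient vanishes. Suppose $p_1>1/2$. Since $c(t)/t$ is strictly increasing on $(0,1/2)$, we have $\sum_{i\ge2}c(p_i)<c(1-p_1)=-c(p_1)$. By Cauchy--Schwarz, $\xi_1^2<-c(p_1)\sum_{i\ge2}\xi_i^2/c(p_i)$, and the form is again positive.

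So $S_v$ has a negative definite Hessian inside every face of the simplex, except the segments joining two edge states, on which it is zero. It also vanishes at point masses. This proves (i), since (\ref{eq:shearer}) says that $S_v$ lies below its tangent plane at $p_v$.

For (ii), note that $I(\sigma_v;\cO\mid s_f)=\phi(p)-\E\phi(P)$ with $\phi(p)=h(p)-h_2(p(f))$. All the quantities in the statement are therefore weakly continuous functions of the law of $P$. By compactness it suffices to exclude a counterexample with $J=0$. If $J=0$, then either $P=p$ almost surely or $p$ is carried by two edges. In the second case $S_v(p)=0$, and if $p(f)>0$ then $\phi(p)=\phi(P)=0$.
\end{proof}

\section{Cavity method on a single graph}\label{sec:general}

\subsection{Statistical physics description and results}

Fix weights $\theta\in\mathbb R^E$ and an integer $k$ with $Z_k>0$. We study the law
\[
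\mu(M)=e^{\theta\cdot\one_M}/Z_k,\qquad |M|=k.
\]
For $\theta=0$ and the largest possible $k$, this is the uniform law on maximum matchings, the zero temperature measure of \cite{ZM}. Its Bethe approximation is the concave program
\begin{equation}\label{eq:program}
\Phi_k=\max_{x\in\cP_k}\,[S(x)+\theta\cdot x].
\end{equation}
The constraints of $\cP_k$ can be separated in polynomial time \cite{PR}.

Let $T$ be a subtree of $G$. The \emph{Bethe law} $B_T^x$ of $\sigma_T=(\sigma_v)_{v\in T}$ is defined as follows. Draw the state of one vertex $u$ from $p_u$. Moving outwards, draw the state of each new vertex $v$ from $p_v$, conditioned on the value of $s_f$ on the edge $f$ through which $v$ is reached. On consistent configurations this gives
\[
B_T^x(\sigma_T)=\prod_{v\in T}p_v(\sigma_v)\Big/\prod_{f\in E(T)}p_f(s_f).
\]
This is the law that results when the branches entering $T$ are independent. We take it as the formulation of the cavity assumption, because it keeps its meaning at zero temperature.

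\begin{theorem}[Cavity assumption]\label{thm:cavity}
Consider a locally tree-like sequence of graphs, with arbitrary $\theta$ and $k$. Let $\mu'$ be a law with $\KL(\mu'\|\mu)=o(N)$, for instance $\mu$ itself, or $\mu$ conditioned on an event of probability $e^{-o(N)}$. Let $x$ be the marginals of $\mu'$, and let $\hat x$ be any maximizer in (\ref{eq:program}). Fix $0<\varepsilon<1$ and an integer $\ell\ge1$. Then all but $o(N)$ vertices $v$ have the following two properties.
\begin{itemize}
\item[(a)] If a subtree $T\ni v$ has at most $\ell$ vertices, and $x_f\ge\varepsilon$ on all its edges, then the law of $\sigma_T$ under $\mu'$ is within $\varepsilon$ of $B_T^x$ in total variation.
\item[(b)] If $S_v(\hat x)\ge\varepsilon$, then $\|p_v(x)-p_v(\hat x)\|_1\le\varepsilon$.
\end{itemize}
\end{theorem}

The first step is to compute the entropy. No bound on the degrees is needed here.

\begin{theorem}[Entropy]\label{thm:entropy}
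There is an absolute constant $C$ such that, for all $G$, $g$ and $X$ as in section \ref{sec:back} and every $x\in\cP$,
\begin{equation}\label{eq:entropy}
-CN\frac{\log g}{g}-|X|\log2\ \le\ H(x)-S(x)\ \le\ \frac Ng+|X|\log2 .
\end{equation}
Consequently, for all $\theta$ and all $k$ with $Z_k>0$,
\begin{equation}\label{eq:count}
|\log Z_k-\Phi_k|\le CN\frac{\log g}{g}+|X|\log2+\log(N+1).
\end{equation}
\end{theorem}

\subsection{The entropy}\label{sec:entropy}

For $x\in\cP$, let $E'$ be the set of edges with $0<x_e<1$ and $V'$ the set of their endpoints. Let $V_0=\{v\in V':q_v=0\}$, and let $W$ be the set of vertices incident to an edge with $0<x_e<g^{-2}$. Define
\[
\kappa(x)=|E'|-|V_0|-d(x).
\]
This would be zero if the face $\cF(x)$ were cut out by independent vertex constraints. We first show that it is small on graphs of large girth. Put $R=\lfloor g/2\rfloor-1$ and $\alpha=g^{3/R}-1=O(\log g/g)$.

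\begin{lemma}\label{lem:dim}
For every $x\in\cP$,
\[
-\frac{|V'|}g-|X\cap E'|\ \le\ \kappa(x)\ \le\ \Big(\alpha+\frac4g\Big)|V'|+|X\cap E'|+|W|.
\]
\end{lemma}

\begin{proof}
Fixing the coordinates outside $E'$ gives a face of $\cP$. This face is the product of the matching polytopes of the components of $(V',E')$. All terms in the statement add over these components. We may thus assume that $G$ is connected and that $0<x_e<1$ for all $e$.

A linear relation $\sum_{v\in V_0}c_v\one_{\partial v}=0$, extended by $c=0$ outside $V_0$, satisfies $c_u+c_v=0$ on every edge $uv$. So the vertex rows $\one_{\partial v}$, $v\in V_0$, are independent and $\kappa\ge0$, unless $G$ is bipartite and $V_0=V$. In that case there is one relation, and $\kappa\ge-1$. Also, all degrees are then at least two, so $G$ has a cycle, and either $N\ge g$ or $X\ne\emptyset$. This proves the lower bound. The upper bound takes four steps.

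\smallskip\noindent\emph{Step 1: a laminar family.} Call an odd set $U$ tight if $x(E[U])=(|U|-1)/2$. Let $w$ be a non-negative integer combination of the rows of the constraints that are tight at $x$. Then $x$ maximizes $w$ over $\cP$. By Theorem \ref{thm:edmonds}, complementary slackness and $x>0$, the vector $w$ lies in the span of the vertex rows of $V_0$ and the rows $\one_{E[U]}$ of some laminar family of tight sets.

There are finitely many such spans. They cover the rational points of the cone generated by the tight rows, so they cover the cone, and one of them contains it. From the corresponding family choose a subfamily $\cL$ that is a basis modulo the vertex rows of $V_0$. Then $\kappa\le|\cL|$.

\smallskip\noindent\emph{Step 2: each member of $\cL$ closes an odd cycle.} Let $\cM$ be the set of matchings in $\cF(x)$. Every edge belongs to one of them. If $U\in\cL$, each $M\in\cM$ covers all but one vertex of $U$ by edges inside $U$. So it has at most one edge in $\delta(U)$, and
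\begin{equation}\label{eq:cut}
x(\delta(U))\le1.
\end{equation}
The graph $G[U]$ is connected. Indeed, it has exactly one odd component. Any other component would be perfectly matched internally by every $M\in\cM$, so no edge of $G$ could leave it.

Partition $U$ into \emph{parts}: the maximal members of $\cL$ strictly inside $U$, and the remaining single vertices. Contract each part and delete loops. This gives a connected multigraph $Q_U$ with an odd number $m_U$ of nodes. Every $M\in\cM$ induces in $Q_U$ a matching with $(m_U-1)/2$ edges.

Suppose $Q_U$ is bipartite. Its smaller class $\mathcal B$ then has exactly $(m_U-1)/2$ nodes, and every $M\in\cM$ covers each of them by an edge of $Q_U$. Hence a part $A\in\mathcal B$ lies in $V_0$ and sends no edge out of $U$. It follows that
\[
\one_{E[U]}=\sum_{\text{parts }A}\one_{E[A]}+\sum_{A\in\mathcal B}\Big(\sum_{v\in A}\one_{\partial v}-2\cdot\one_{E[A]}\Big),
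\]
contrary to the independence of $\cL$. So $Q_U$ contains an odd cycle. Being connected, it has at least $m_U$ pairwise non-parallel edges.

\smallskip\noindent\emph{Step 3: few members fit in a small region.} A graph of girth at least $g$ on $y$ vertices, $1\le y\le g^3$, has at most $(1+\alpha)y-1$ edges. To see this, consider the balls $B_r$ around a vertex. Since $(1+\alpha)^R=g^3$, some $r<R$ has $|B_{r+1}|\le(1+\alpha)|B_r|$. The ball $B_{r+1}$ induces a tree, so at most $(1+\alpha)|B_r|-1$ edges meet $B_r$. Delete $B_r$ and repeat.

Now let $U\in\cL$ and $A\in\cL\cup\{\emptyset\}$ with $A\subsetneq U$. Put $Y=U\setminus A$ and assume $|Y|\le g^3$. Let $\cL(A,U)$ be the family of members contained in $U$ and not in $A$. Let $G^*$ be the simple graph obtained from $G[U]$ by contracting $A$, if $A\ne\emptyset$.

As $U'$ runs over $\cL(A,U)$, the numbers $m_{U'}-1$ sum to $|V(G^*)|-1$. An edge of $G^*$ appears in $Q_{U'}$ only for the smallest $U'$ containing both its ends. By Step 2, therefore,
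\[
|\cL(A,U)|\le|E(G^*)|-|V(G^*)|+1.
\]
By (\ref{eq:cut}), at most $g^2+|W\cap Y|$ vertices of $Y$ have a neighbour in $A$. Applying the edge bound to $G[Y]-X$, we get
\begin{equation}\label{eq:window}
|\cL(A,U)|\le\alpha|Y|+|X\cap E[Y]|+|W\cap Y|+g^2\,\one(A\ne\emptyset).
\end{equation}

\smallskip\noindent\emph{Step 4: covering $\cL$ by small regions.} Go through $\cL$ in order of increasing size. Mark $U$ if more than $g^3$ of its vertices lie in no marked proper subset, or if it has at least two maximal marked proper subsets. The first rule applies at most $N/g^3$ times. In the forest of marked sets, the leaves are marked by the first rule and the second rule marks branching nodes. So at most $2N/g^3$ sets are marked.

Call an unmarked set a \emph{top} if its parent in $\cL$ is marked or does not exist. For a top $U$, let $A(U)$ be its unique maximal marked subset, or $\emptyset$ if there is none. Then $|U\setminus A(U)|\le g^3$, and every unmarked set lies in $\cL(A(U),U)$ for some top $U$. If $U_1\subsetneq U_2$ are tops, the parent of $U_1$ is a marked subset of $U_2$, so $U_1\subset A(U_2)$. Hence the sets $U\setminus A(U)$ are disjoint, and the non-empty sets $A(U)$ are distinct. Summing (\ref{eq:window}) over the tops and adding the marked sets gives
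\[
|\cL|\le\alpha N+|X|+|W|+(g^2+1)\frac{2N}{g^3},
\]
which is the required bound.
\end{proof}

We now turn dimensions into entropies by the maximum principle of \cite{OAI}. For a function $F$ that is twice differentiable along $\cF(x)$ near $x$, define
\[
\cD F(x)=-\E\big[F''(x)(\one_M-x,\one_M-x)\big],
\]
where $M$ has the law attaining $H(x)$. By the formula for the Hessian of $H$, we have $\cD H=d(x)$.

\begin{lemma}\label{lem:max}
Let $F$ be continuous on $\cP$ and non-negative at its vertices. Suppose that for every other point $x$ there is a twice continuously differentiable function $\tilde F\ge F$, defined near $x$ in $\cF(x)$, with $\tilde F(x)=F(x)$ and $\cD\tilde F(x)\ge0$. Then $F\ge0$.
\end{lemma}

\begin{proof}
Let $x$ minimize $F+\varepsilon H$. If $x$ is not a vertex, then $\tilde F+\varepsilon H$ has a local minimum at $x$ in $\cF(x)$. This gives $\cD\tilde F(x)+\varepsilon d(x)\le0$, which is impossible. So $x$ is a vertex and $F+\varepsilon H\ge0$. Let $\varepsilon\to0$.
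\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $t$ be one of the affine functions $x_e$ or $q_v$. It takes the values $0$ and $1$ on matchings. So $\cD\phi(t)=-t(1-t)\phi''(t)$ if $0<t<1$, and otherwise $t$ is constant on $\cF(x)$. Let $n_v$ be the number of atoms of $p_v$, and put $b(p)=-\sum_i(1-p_i)\log(1-p_i)$, so that $0\le b\le1$. Then
\[
\cD h(p_v)=n_v-1,\qquad \cD h(p_e)=\one(e\in E'),\qquad \cD b(p_v)=\one(v\in V').
\]
Since $\sum_v(n_v-1)=2|E'|-|V_0|$, we obtain
\begin{equation}
\cD(S-H)=\kappa.
\end{equation}
By Lemma \ref{lem:dim}, we may apply Lemma \ref{lem:max} to
\[
S-H+\frac1g\sum_vb(p_v)+\sum_{e\in X}h(p_e).
\]
This gives the upper bound in (\ref{eq:entropy}).

For the lower bound we need a penalty that pays for the term $|W|$. Put $\gamma=h_2(g^{-2})$ and $\rho(t)=\int_0^t3(g+e^s)^{-1}ds$, and define
\[
\psi_v=\rho(h(p_v))+\min\Big\{g\gamma,\ \sum_{e\in\partial v}\min\{h(p_e),\gamma\}\Big\}.
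\]
Then $0\le\psi_v\le3\log(1+g)/g+g\gamma=O(\log g/g)$. As $\rho$ is concave and $e^{h(p_v)}\le n_v$,
\[
\cD\rho(h(p_v))\ge\frac{3(n_v-1)}{g+n_v}.
\]
This is always non-negative, and it is at least $1$ when $n_v>g$.

The second term of $\psi_v$ is the minimum of the constant $g\gamma$ and the functions $\sum_{e\in A}h(p_e)+\gamma|\partial v\setminus A|$, where $A\subset\partial v$. Each of these has $\cD\ge0$. If $v\in W$ and $n_v\le g$, the minimum is attained by $A=\{e\in\partial v:h(p_e)<\gamma\}$. This set meets $E'$, so the corresponding function has $\cD\ge1$.

Thus at every $x$ the function $\psi_v$ is touched from above by a smooth function with $\cD\ge\one(v\in W)$. By Lemma \ref{lem:dim}, we may apply Lemma \ref{lem:max} to
\[
H-S+\Big(\alpha+\frac4g\Big)\sum_vb(p_v)+\sum_{e\in X}h(p_e)+\sum_v\psi_v .
\]
This gives the lower bound in (\ref{eq:entropy}).

It remains to prove (\ref{eq:count}). If $x$ is the vector of marginals of $\mu$, then $\log Z_k=\Ent(\mu)+\theta\cdot x\le H(x)+\theta\cdot x$. Conversely, let $x\in\cP_k$ and let $M$ attain $H(x)$. Conditioning on $|M|$, whose mean is $k$, and using Theorem \ref{thm:HL}, we get
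\[
H(x)+\theta\cdot x\le\log(N+1)+\E\log Z_{|M|}\le\log(N+1)+\log Z_k.
\]
Now (\ref{eq:count}) follows from (\ref{eq:entropy}).
\end{proof}

\subsection{The cavity assumption}

We show that a failure of the cavity assumption costs entropy, and Theorem \ref{thm:entropy} leaves no room for this cost. Put $L=\lfloor g/4\rfloor$ and $\eta=1/(2L)$, and define the regularized entropy
\begin{equation}
\tilde S(x)=\sum_vh(p_v)-(1-\eta)\sum_{e\notin X}h(p_e).
\end{equation}
It satisfies
\begin{equation}\label{eq:reg}
0\le\tilde S-S\le(\eta|E|+|X|)\log2.
\end{equation}
Write $u\approx v$ if the distance from $u$ to $v$ in $G-X$ is between $1$ and $L$. In that case let $f(u,v)$ be the last edge of the unique shortest path from $u$ to $v$ in $G-X$.

\begin{lemma}\label{lem:tree}
Let $a_v$ and $a_e$ be non-negative numbers such that $a_e\le a_v$ for $e\in\partial v$, and $\sum_{e\in\partial v}a_e\le2a_v$ for all $v$. Then for every vertex $u$,
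\[
\sum_va_v-(1-\eta)\sum_{e\notin X}a_e\ \ge\ a_u+\sum_{v\approx u}\big(a_v-a_{f(u,v)}\big).
\]
\end{lemma}

\begin{proof}
We work in $G-X$. For $L\le r<2L$, the ball $B_r$ around $u$ induces a tree. Assign each edge of this tree to its end farther from $u$. For $v\notin B_r$ use $a_v\ge\frac12\sum_{e\in\partial v}a_e$. After dropping the non-negative terms at distance greater than $L$, we get
\[
\sum_va_v-\sum_{e\notin X}a_e\ge a_u+\sum_{v\approx u}\big(a_v-a_{f(u,v)}\big)-\frac12\sum_{e\in\delta(B_r)}a_e .
\]
The cuts $\delta(B_r)$ are disjoint. Averaging over the $L$ values of $r$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cavity}]
Let $M$ have law $\mu'$. We have $\Ent(M)+\theta\cdot x=\log Z_k-\KL(\mu'\|\mu)$. By Theorem \ref{thm:entropy},
\[
S(x)+\theta\cdot x\le\Phi_k\le\Ent(M)+\theta\cdot x+o(N)\le S(x)+\theta\cdot x+o(N).
\]
Therefore
\begin{equation}\label{eq:near}
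S(x)-\Ent(M)=o(N),\qquad \Phi_k-S(x)-\theta\cdot x=o(N).
\end{equation}

We will use Lemma \ref{lem:vertex}(ii) in the following way. Suppose that the gaps $J_v$ at the different vertices sum to $o(N)$. For any $\Delta$, at most $2|E|/\Delta$ vertices have degree above $\Delta$, and only $o(N)$ vertices have $J_v>\delta$. Since $|E|=O(N)$, the two implications of the lemma hold at all but $o(N)$ vertices.

\smallskip\noindent\emph{Proof of (b).} Let $y=(x+\hat x)/2\in\cP_k$. Since $S(y)+\theta\cdot y\le\Phi_k$, the second part of (\ref{eq:near}) gives
\[
\sum_v\Big[S_v(y)-\tfrac12S_v(x)-\tfrac12S_v(\hat x)\Big]=o(N).
\]
These are the gaps $J_v$ when $P$ equals $p_v(x)$ or $p_v(\hat x)$ with equal probability. If $S_v(\hat x)\ge\varepsilon$ then $S_v(y)\ge\varepsilon/2$. The first implication of Lemma \ref{lem:vertex}(ii), applied with $\varepsilon/2$, gives (b).

\smallskip\noindent\emph{Proof of (a).} Let $V_t$ contain each vertex with probability $t$, independently of the other vertices and of $M$. Put $\cO_t=(V_t,\sigma_{V_t})$. Write $\Ent_t$ and $I_t$ for entropy and mutual information conditioned on $\cO_t$, and let $x^t$ be the conditional marginals. For any function $Y$ of $M$, differentiation of the product measure gives
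\[
-(1-t)\frac{d}{dt}\Ent_t(Y)=\sum_uI_t(Y;\sigma_u).
\]
Consider
\[
\Gamma(t)=\E\tilde S(x^t)-\Ent_t(M)=\sum_v\Ent_t(\sigma_v)-(1-\eta)\sum_{e\notin X}\Ent_t(s_e)-\Ent_t(M).
\]
We have $\Gamma(1)=0$, and $\Gamma(0)=o(N)$ by (\ref{eq:reg}) and (\ref{eq:near}).

For a fixed $u$, put $a_v=I_t(\sigma_v;\sigma_u)$ and $a_e=I_t(s_e;\sigma_u)$. These numbers satisfy the hypotheses of Lemma \ref{lem:tree}. The first holds because $s_e$ is a function of $\sigma_v$, and the second follows by averaging (\ref{eq:shearer}). Moreover $I_t(M;\sigma_u)=a_u$, and $a_v-a_f=I_t(\sigma_v;\sigma_u\mid s_f)$ for $f\in\partial v$. Summing the lemma over $u$, we find
\begin{equation}\label{eq:dissip}
-\Gamma'(t)\ge\sum_v\Lambda_v(t),\qquad \Lambda_v(t)=\sum_{u\approx v}I_t(\sigma_v;\sigma_u\mid s_{f(u,v)}).
\end{equation}
In particular $\Gamma\ge0$.

Choose $\tau\to0$ so slowly that $\Gamma(0)=o(\tau^{\ell+1}N)$. By (\ref{eq:dissip}) there is $t\in[\tau,2\tau]$ with
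\begin{equation}\label{eq:small1}
t^{-\ell}\sum_v\Lambda_v(t)\le\tau^{-\ell-1}\Gamma(0)=o(N).
\end{equation}
Fix this $t$ and put $J_v=S_v(x)-\E S_v(x^t)$. We have $\Ent(M)-\Ent_t(M)\le t\sum_vh(p_v)\le2t|E|$. Together with (\ref{eq:reg}) this gives
\begin{equation}\label{eq:small2}
\sum_vJ_v\le\Gamma(0)-\Gamma(t)+2t|E|+o(N)=o(N).
\end{equation}

Let $\varepsilon'=\varepsilon^2/\ell$. Call a vertex $v$ \emph{good} if it meets no edge of $X$, if $t^{-\ell}\Lambda_v(t)\le\varepsilon'$, and if $I(\sigma_v;\cO_t\mid s_f)\le\varepsilon'$ for every $f\in\partial v$ with $x_f\ge\varepsilon'$. By (\ref{eq:small1}), (\ref{eq:small2}) and Lemma \ref{lem:vertex}(ii), all but $o(N)$ vertices are good. Each vertex meets at most $1/\varepsilon$ edges with $x_f\ge\varepsilon$. So for all but $o(N)$ vertices $v$, every tree $T$ as in (a) consists of good vertices.

Take such a tree, with $N$ large enough that $\ell\le L$. List its vertices as $v_1,v_2,\dots$, so that each $v_j$ with $j\ge2$ is joined to an earlier vertex by an edge $f_j$ of $T$. Then $f(v_i,v_j)=f_j$ for all $i<j$. Write $\sigma_j=\sigma_{v_j}$, and $\sigma_{<j}$ for the earlier states. By the definition of the Bethe law,
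\[
\KL(\text{law of }\sigma_T\,\|\,B_T^x)=\sum_{j\ge2}I(\sigma_j;\sigma_{<j}\mid s_{f_j}).
\]
By the chain rule,
\[
I(\sigma_j;\sigma_{<j}\mid s_{f_j})\le I(\sigma_j;\cO_t\mid s_{f_j})+\sum_{i<j}I_t(\sigma_j;\sigma_i\mid s_{f_j},\sigma_{<i}).
\]
The set $V_t\cup\{v_1,\dots,v_{i-1}\}$ has the law of $V_t$ conditioned on containing $v_1,\dots,v_{i-1}$. That event has probability at least $t^\ell$. Hence
\[
I_t(\sigma_j;\sigma_i\mid s_{f_j},\sigma_{<i})\le t^{-\ell}I_t(\sigma_j;\sigma_i\mid s_{f_j}),
\]
and the sum over $i$ is at most $t^{-\ell}\Lambda_{v_j}(t)\le\varepsilon'$. The relative entropy is therefore at most $2\ell\varepsilon'=2\varepsilon^2$. Pinsker's inequality gives (a).
\end{proof}

\subsection{Sampling by decimation}

The sampling procedure of \cite{ZM} fixes the variables one at a time, recomputing the cavity marginals after each step. We modify it by keeping Edmonds' constraints and by using $\tilde S$ in place of $S$. Put $\tilde\Phi(y)=\tilde S(y)+\theta\cdot y$. Fix any order $u_1,\dots,u_N$ of the vertices, and start from $K_0=\cP_k$. For $j=1,\dots,N$, do the following.
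\begin{enumerate}
\item Let $y^{j-1}$ be the exact maximizer of $\tilde\Phi$ on $K_{j-1}$.
\item Draw $\sigma_{u_j}$ from $p_{u_j}(y^{j-1})$.
\item Let $K_j$ be the face of $K_{j-1}$ on which $u_j$ has this state with probability one.
\end{enumerate}

\begin{theorem}[Decimation]\label{thm:sampling}
The procedure always outputs a matching of size $k$. Its law $\nu$ satisfies, for every such matching $M$,
\[
\nu(M)\ge\exp\Big[-C'\Big(\frac{N\log g+|E|}{g}+|X|+\log(N+1)\Big)\Big]\,\mu(M),
\]
where $C'$ is an absolute constant. On a locally tree-like sequence, $\nu\ge e^{-o(N)}\mu$, and so $\KL(\mu\|\nu)=o(N)$.
\end{theorem}

\begin{proof}
Each $K_j$ is the convex hull of the matchings of size $k$ that agree with the states drawn so far. A state with positive probability under $y^{j-1}$ occurs in one of these matchings, so no $K_j$ is empty.

The function $\tilde\Phi$ is $\eta\sum_vh(p_v)$ plus a continuous concave function. It therefore has a unique maximizer $y=y^{j-1}$ on $K_{j-1}$. For every $z\in K_{j-1}$, the support of $p_v(z)$ is contained in that of $p_v(y)$. Otherwise $\tilde\Phi$ would have slope $+\infty$ from $y$ towards $z$.

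Put $a_v=\KL(p_v(z)\|p_v(y))$ and $a_e=\KL(p_e(z)\|p_e(y))$. These numbers are the amounts by which the entropies at $z$ fall below their tangent planes at $y$. They satisfy the hypotheses of Lemma \ref{lem:tree}, by data processing and (\ref{eq:shearer}). The derivative of $\tilde\Phi$ from $y$ towards $z$ is not positive, so
\[
\tilde\Phi(y)-\tilde\Phi(z)\ge\sum_va_v-(1-\eta)\sum_{e\notin X}a_e\ge a_{u_j}.
\]

Follow the run that produces $M$, and take $z=y^j$, where $y^N=\one_M$. Then $a_{u_j}$ is minus the logarithm of the probability of the $j$th draw. Summing over $j$ and using $\tilde S(\one_M)=0$, we get
\[
\log\nu(M)\ge\theta\cdot\one_M-\max_{\cP_k}\tilde\Phi .
\]
The bounds (\ref{eq:count}) and (\ref{eq:reg}) finish the proof.
\end{proof}

The guarantee is one-sided, and does not say that $\nu$ and $\mu$ are close in total variation. It does give an exact sampler by rejection, with $e^{o(N)}$ expected trials on a locally tree-like sequence.

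\section{Application to graph ensembles}\label{sec:app}

\subsection{Regular graphs}

Let $r\ge3$. Consider $r$-regular graphs such that
\begin{equation}\label{eq:odd}
|\delta(U)|\ge r\quad\text{for every vertex set $U$ of odd size.}
\end{equation}
This holds for bridgeless cubic graphs and for regular bipartite graphs. It holds with high probability for random regular graphs of even order, which are also locally tree-like \cite{Wor}.

\begin{corollary}\label{cor:regular}
Take a locally tree-like sequence of $r$-regular graphs satisfying (\ref{eq:odd}). Let $\mu$ be uniform on the matchings of size $k$, where $2k/N\to m\in(0,1]$. Fix a radius and $\varepsilon>0$. For each vertex $v$ whose ball of this radius is a tree, let $\phi_v$ be a function of the states in that ball, with $|\phi_v|\le1$. Let $\langle\phi_v\rangle$ be its mean under the Bethe law with all edge marginals equal to $m/r$. Then there is $c>0$ such that, for large $N$,
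\[
\mu\Big(\Big|\sum_v\big(\phi_v-\langle\phi_v\rangle\big)\Big|>\varepsilon N\Big)\le e^{-cN}.
\]
\end{corollary}

\begin{proof}
By (\ref{eq:odd}) and Theorem \ref{thm:edmonds}, the constant vector $\hat x=2k/(rN)$ lies in $\cP_k$. It maximizes $S$ there, by the concavity and symmetry of $S_v$. Since $r\ge3$ and $m>0$, the value $S_v(\hat x)$ is bounded away from zero.

Suppose the conclusion fails. Then along a subsequence one of the two one-sided deviations has probability $e^{-o(N)}$. Let $\mu'$ be $\mu$ conditioned on that deviation. By Theorem \ref{thm:cavity}(b), all but $o(N)$ edge marginals of $\mu'$ are $m/r+o(1)$. By part (a), and the continuity of the Bethe law in the marginals, the mean of $\sum_v(\phi_v-\langle\phi_v\rangle)$ under $\mu'$ is $o(N)$. This contradicts the conditioning.
\end{proof}

For $m=1$, the uniform perfect matching thus converges locally to the following Markov field on the $r$-regular tree. The root chooses a uniform partner. Every vertex not matched to its parent chooses a uniform child. Taking the radius to be zero shows that the overlap is trivial: outside an event of exponentially small probability, a uniform perfect matching shares a fraction $1/r\pm\varepsilon$ of its edges with any given perfect matching.

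\subsection{Erd\H os--R\'enyi graphs}

In $G(N,c/N)$ the expected number of cycles of each fixed length is bounded. With high probability these graphs are therefore locally tree-like. Theorems \ref{thm:cavity} and \ref{thm:sampling} apply to their uniform maximum matching for every $c>0$, including the marginally stable point $c=e$ of \cite{ZM} and the region $c>e$ where the Karp--Sipser core is extensive. No stability computation is required. Here $\hat x$ is computed from the finite graph by (\ref{eq:program}). We do not prove that it agrees with the local description by evanescent cavity fields proposed in \cite{ZM}.

\section{Obstructions at zero temperature}\label{sec:obstr}

We first show that the odd set constraints are needed. At any finite inverse temperature $\beta$, the cavity equations of \cite{ZM} have a unique solution \cite{Salez}, which on a regular graph is constant. On every cubic graph, their algorithm therefore returns the entropy $\frac12\log\frac43$ per vertex as $\beta\to\infty$.

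Let $G_0$ be a cubic bipartite graph of girth at least $g$, with classes $A$ and $A'$ of size $w$, and let $M_0$ be a perfect matching of it. Take copies $A_j,A_j'$ of the classes for $1\le j\le n$. Join $A_j$ to $A_j'$ by the edges of $M_0$, and for $j<n$ join $A'_j$ to $A_{j+1}$ by the other edges of $G_0$. This graph is contained in a cover of $G_0$, so its girth is at least $g$. The vertices of $A_1\cup A_n'$ are leaves, and all others have degree three. For each leaf, take a new copy of $G_0$, delete an edge $ab$, and join $a$ and $b$ to the leaf. The result is a cubic graph of girth at least $g$.

A former leaf and its copy of $G_0$ form an odd set with a single outgoing edge. That edge lies in every perfect matching, and this forces the copies of $M_0$ layer by layer. Each copy of $G_0-ab$ has between $1$ and $3^w$ perfect matchings. So the whole graph has between $1$ and $3^{2w^2}$ perfect matchings, while $N\ge2wn$. Its ground state entropy per vertex tends to $0$ as $n\to\infty$, and not to $\frac12\log\frac43$.

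Next, neither non-vanishing condition in Theorem \ref{thm:cavity} can be removed. Take a Hamiltonian cubic graph of large girth \cite{Wor}, and subdivide each edge of a Hamilton cycle once. The new vertices form an independent set containing half of all vertices, so no chord of the cycle lies in a perfect matching. There are exactly two perfect matchings. The states at the two ends of a chord determine each other, whereas the Bethe law makes them independent. So (a) fails for edges of probability zero. Every $S_v$ vanishes on the perfect matching polytope, and conditioning on an event of probability $1/2$ changes every vertex marginal. So (b) fails at vertices of zero Bethe entropy.

In the setting of Corollary \ref{cor:regular}, no such splitting into a subexponential number of states with different marginals is possible. This is compatible with the picture of \cite{ZOY,ZM}, in which each ground state forms a frozen state of its own, because the number of those states is exponential.

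Finally, the error in (\ref{eq:entropy}) cannot be $o(N/g)$ on either side. On an even cycle of length $g$ with $x=1/2$, we have $H-S=\log2$. On an odd cycle with $x=(g-1)/(2g)$, we have $H=\log g$ and $S=\log g+1-\log2+o(1)$. Disjoint unions of such cycles give errors of order $N/g$ of both signs.

\section{Conclusion and discussion}

On locally tree-like graphs of bounded mean degree, the RS cavity assumption holds for matchings of every size, along edges of non-vanishing probability and outside $o(N)$ vertices. At zero temperature the non-local information that belief propagation misses is supplied by Edmonds' constraints. With them, the Bethe program gives the entropy up to $o(N)$, and it gives the marginals at almost all vertices that carry entropy. The proof uses no decay of correlations. It compares two estimates of the entropy, one from the dimensions of faces and one from revealing vertices at random.

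We have not determined whether the factor $\log g$ in Theorem \ref{thm:entropy} can be removed, or whether the decimation procedure also satisfies $\KL(\nu\|\mu)=o(N)$. It would also be interesting to treat subgraphs with prescribed degrees, an extension suggested in \cite{ZM}. There the edge marginals no longer determine the law at a vertex, so the identity $\cD(S-H)=\kappa$ would need a replacement.

\end{document}
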